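# Who Talks to Whom: Uniformity and Starvation of FIFO Pairing in Asynchronous Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous decentralized training is usually analyzed with independent Poisson clocks of known rates on the links. The accelerated method A²CiD² is implemented differently: available workers wait in a first-in-first-out (FIFO) queue, and the momentum is tuned as if this queue chose neighbors uniformly. We ask which rates the queue really produces. For identical workers on any vertex-transitive graph of degree $d$, we prove that every link receives a constant fraction of the uniform rate $1/d$. On any regular graph, identical workers wait at most a fraction $1/\sqrt d$ of the time on average, which is sharp up to a constant. Nevertheless, the queue can almost disconnect the network. Some regular graphs have a balanced cut crossed at rate $e^{-\Omega(\sqrt d)}$, and arbitrarily small speed differences bring this down to $e^{-\Omega(n)}$ on vertex-transitive graphs with $n$ workers. A timeout of order $1/d$ restores the expected rates on every graph, and no other order does. With timeouts, we also prove accelerated averaging under the correlated schedule that the queue generates.

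## 1 Introduction

Decentralized training replaces global reductions by pairwise exchanges. In the standard model [2], each link $(i,j)$ fires at the times of its own Poisson process of rate $\lambda^{ij}$. These rates define a Laplacian, whose inverse spectral gap $\chi_1$ and maximal resistance $\chi_2$ control convergence. A continuous momentum reduces the averaging time from $\chi_1$ to $\sqrt{\chi_1\chi_2}$ [3], and Nabli, Belilovsky and Oyallon brought this gain to deep learning with A²CiD² [1].

Their implementation, however, has no clocks on the links. To avoid deadlocks and idle time, a worker that becomes available is paired with the neighbor that has waited longest [1, Sec. 4.1]. The Laplacian is then an output of the scheduler. To set the momentum, [1] assumes that neighbors are selected uniformly, and supports this with heat-maps on three graphs with 32 workers [1, App. E.2].

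We ask when this assumption is true. The answer depends on symmetry in a strong sense, since equal degrees and nearly equal speeds are not enough.

Our contributions are the following. **(1)** For identical workers, we prove that the assumed $\chi_1,\chi_2$ are valid upper bounds, up to a universal constant, on every vertex-transitive graph. **(2)** We determine the order of the worst idle time over regular graphs. **(3)** We show that links can starve at a stretched-exponential rate on regular graphs, and at an exponential rate once speeds differ. **(4)** We identify the one timeout scale that prevents this on all graphs. **(5)** We prove accelerated averaging under FIFO pairing with timeouts.

Sec. 3.1 defines the queue and Sec. 3.2 the averaging dynamic. Sec. 3.4 states the results, Sec. 4 evaluates a small example, and the Appendix contains the proofs.

## 2 Related Work

**Accelerated asynchronous gossip.** The accelerated rates of [1, 3, 4, 6] assume independently sampled links. In [6], independence is enforced by drawing the schedule in advance, so a worker may wait for a busy partner while another neighbor is free. Acceleration is also known for gossip operators that stay fixed between change points [8]. Neither setting covers a queue.

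**Pairing by availability.** AD-PSGD [5] avoids deadlocks by using a bipartite graph. The closest analysis to ours is that of Even, Hendrikx and Massoulié [7], who study a loss network in which busy workers cannot be contacted. They prove a non-accelerated rate for that model and observe acceleration only empirically. We know of no earlier guarantee for gossip scheduled by a FIFO queue.

**Stochastic matching.** First-come-first-matched systems have product-form stationary laws [9, 10], including with impatient items [13], and are related to order-independent loss queues [11, 12]. Our starting formula is an instance of this theory. It expresses a link rate as a ratio of sums over ordered independent sets, and our contribution is to estimate these rates uniformly over graphs. Our mixing argument combines the non-expansiveness of FIFO matching [14] with path coupling [17]. A loss of order $1/\sqrt d$, up to logarithms, also appears in the different problem of online matching on regular graphs [15].

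**Notations.** The graph $([n],\mathcal E)$ is simple and connected, with maximal degree $d\ge2$. We write $N(I)$ for the set of neighbors of $I$, $a^\pm=\max(\pm a,0)$, and $\pi=\mathbf I-\frac1n\mathbf 1\mathbf 1^{\mathsf T}$. The notation $\tilde{\mathcal O}$ hides logarithmic factors.

**Table 1.** Rate of the slowest link. On regular graphs, [1] assumes that it equals $1/d$.

| Graph | Speeds | Timeout rate | Slowest link |
|---|---|---|---|
| Every vertex-transitive graph | $1$ | $0$ | $\ge 1/(144d)$ |
| Some regular graphs, $n\le2d^2$ | $1$ | $0$ | $\le128e^{-\sqrt d/3}$ |
| Some vertex-transitive graphs | $1$ or $1-\varepsilon$ | $0$ | $e^{-\Omega_\varepsilon(n)}$ |
| Two joined stars, $n=2d$ | $1$ | $0$ | $\le2/((d-1)!)^2$ |
| Every graph | in $[1-\varepsilon,1]$ | $d$ | $\ge(1-\varepsilon)^2/(e^2d)$ |

## 3 Method

### 3.1 Model for an availability queue

We idealize the scheduler of [1] by making exchanges instantaneous and periods of unavailability exponential. We also allow a timeout rate $\theta\ge0$, and set $\beta=1+\theta$. The plain queue has $\theta=0$.

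**Definition 3.1 (FIFO pairing).** Worker $i$ has an independent Poisson clock of rate $\mu_i\in(0,1]$, its *speed*. When this clock rings:

- if $i$ is in the queue, nothing happens;
- otherwise, if some neighbors of $i$ are in the queue, the oldest of them leaves it and communicates with $i$;
- otherwise, $i$ joins the end of the queue.

In addition, each queued worker leaves unpaired at rate $\theta$.

The queue is an ordered independent set, and it evolves as a finite irreducible Markov chain. Let $\lambda^{ij}$ be the stationary rate of communications on $(i,j)$. Let $\rho$ be the stationary expected fraction of workers in the queue.

**Definition 3.2 (Realized and nominal Laplacians).** With $b_{ij}=e_i-e_j$ and each link counted once,
$$\Lambda\triangleq\sum_{(i,j)\in\mathcal E}\lambda^{ij}\,b_{ij}b_{ij}^{\mathsf T},\qquad \Lambda_0\triangleq\sum_{(i,j)\in\mathcal E}\frac{\mu_i\mu_j}{d}\,b_{ij}b_{ij}^{\mathsf T}.$$

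For unit speeds on a regular graph, $\Lambda_0$ is the Laplacian assumed in [1]. As there, we set
$$\chi_1[\Lambda]=\|\Lambda^+\|,\qquad \chi_2[\Lambda]=\tfrac12\max_{(i,j)\in\mathcal E}b_{ij}^{\mathsf T}\Lambda^+b_{ij}.$$
We write $\chi_1^0,\chi_2^0$ for the values at $\Lambda_0$.

### 3.2 Averaging dynamic

Each worker holds a value $x^i$ and a momentum $\tilde x^i$, initially equal. As in [1], workers share a notion of time. At the start of a window of length one, worker $i$ forms $z^i$ below, and it sends $z^i$ at each of its pairings in that window. Let $L_k$ be the sum of $b_{ij}b_{ij}^{\mathsf T}$ over the pairings of window $k$. The update is
$$z_k=\frac{x_k+\eta\tilde x_k}{1+\eta},\qquad x_{k+1}=z_k-\alpha L_kz_k,\qquad \tilde x_{k+1}=(1-\eta)\tilde x_k+\eta z_k-\tilde\alpha L_kz_k.\tag{1}$$
This is a discrete-time counterpart of the A²CiD² momentum, of the kind analyzed in [6, 16]. It preserves the average, and no worker waits for a designated partner.

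### 3.3 Informal explanation through two stars

Join two hubs by a link and give each $d-1$ leaves. The leaves become available faster than their hub can serve them, so the hub almost always finds one waiting. The two hubs can only meet after one of them has emptied its backlog and entered the queue itself. This is very rare, and the middle link starves.

A regular graph has no such imbalance on average, but fluctuations can replace it. In the complete bipartite graph $K_{d,d}$, each worker is queued with probability of order $1/\sqrt d$. A hub attached to about $d/2$ nearly independent copies therefore sees of order $\sqrt d$ waiting neighbors, and again almost never enters the queue.

### 3.4 Theoretical analysis of FIFO pairing

All proofs are deferred to Appendix C. We start with the positive results.

**Assumption 3.3 (Identical workers).** $\mu_i=1$ for every $i$.

**Proposition 3.4 (Uniformity and idle time).** Let Assumption 3.3 hold and let $\theta\ge0$.

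- **(Vertex-transitive graphs.)** Every link satisfies
$$\lambda^{ij}\ge\frac1{144(d+\theta)}.$$
Hence $\chi_k[\Lambda]\le144(1+\theta/d)\,\chi_k^0$ for $k=1,2$.
- **(Regular graphs.)** We have $\rho\le1/\sqrt{\beta d}$ and $\operatorname{Tr}\Lambda\ge(1-\sqrt{\beta/d})\operatorname{Tr}\Lambda_0$. If $\beta\le d$, then $K_{d,d}$ has $\rho\ge1/(4\sqrt{\beta d})$.

The first statement needs both symmetry and equal speeds. Call *bottleneck* the least total rate of the links crossing a partition into two equal halves.

**Proposition 3.5 (Starvation).**

- **(Two stars.)** Under Assumption 3.3, the two joined stars of Sec. 3.3 have bottleneck at most $\frac{15}\beta(1+\frac1\beta)^{-2(d-1)}$. For $\theta=0$ it is at most $2/((d-1)!)^2$.
- **(Regular graphs.)** For every odd $d\ge3$, there is a $d$-regular graph with $n\le2d^2$ whose bottleneck, under Assumption 3.3 and for all $\beta\le d$, is at most
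$$\frac{128}\beta\exp\Big(-\frac13\sqrt{d/\beta}\Big).$$
- **(Stragglers.)** Fix $\varepsilon\in(0,1)$ and $\theta\ge0$. There are arbitrarily large vertex-transitive graphs, with speeds in $\{1-\varepsilon,1\}$, whose bottleneck is at most $Ce^{-cn}$. Here $C,c>0$ depend only on $\varepsilon$ and $\theta$.

**Proposition 3.6 (Timeouts).** For every graph, all speeds and every $\theta>0$,
$$\frac{2\mu_i\mu_j}{d+\theta}\Big(1+\frac1\theta\Big)^{-2d}\le\lambda^{ij}\le\frac{2\mu_i\mu_j}\theta .$$
In particular, $\theta=d$ gives $e^{-2}\Lambda_0\preceq\Lambda\preceq2\Lambda_0$.

Rates alone do not give convergence, because the pairings are correlated in space and time. The next result accounts for these correlations.

**Proposition 3.7 (Convergence guarantees).** For every graph, all speeds and any initial queue, Eq. (1) has parameters with the following properties.

- **(Any $\theta\ge2$.)** Let $\delta\in(0,1)$, $\chi_1=\chi_1[\Lambda]$, $\lambda_{\min}=\min_{\mathcal E}\lambda^{ij}$, and
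$$\nu=\min\Big(14\chi_1,\frac3{\lambda_{\min}}\Big),\qquad K=\Big\lceil\sqrt{14\chi_1\nu}\,\log\frac4{\delta^2}\Big\rceil.$$
Precede each window by a pause of length $\log(4nK/\delta)$, during which the queue runs but its pairings are unused. Then $\|\pi x_K\|^2\le\delta\|\pi x_0\|^2$ with probability at least $1-\delta$.
- **(Short timeouts.)** Let $\theta=12d$, use no pauses, and empty the queue at the start of each window. For a universal $c>0$ and every $K$,
$$\mathbb E\|\pi x_K\|^2\le2\exp\Big(-\frac{cK}{\sqrt{\chi_1^0\chi_2^0}}\Big)\|\pi x_0\|^2.$$

### 3.5 Interpretation and comparison with Poisson gossip

The ring, complete and exponential graphs of [1] are vertex-transitive, so Proposition 3.4 covers them at every size. The bound is not a formal consequence of symmetry, which equates workers but need not equate links. On these three graphs, with identical workers and $\theta=2$, Proposition 3.7 gives time $\tilde{\mathcal O}(\sqrt{\chi_1^0\chi_2^0})$. With short timeouts, the Poisson rate is recovered on every graph up to a constant.

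Starvation affects every algorithm that uses the queue. If the bottleneck is $B$, then $\chi_1[\Lambda]\ge n/(4B)$, and in stationarity the two halves communicate before time $T$ with probability at most $BT$. By contrast, $\chi_1^0$ is polynomial in $n$ in all our examples. Monitoring total throughput would not reveal the problem: with $\theta=0$, the regular example performs a fraction at least $1-1/\sqrt d$ of its nominal communications.

Finally, $\theta\asymp d$ is the only scale that keeps all rates above a constant times $1/d$ on all regular graphs. Proposition 3.5 excludes $\theta=o(d)$, and Proposition 3.6 excludes $\theta/d\to\infty$.

## 4 Numerical Example

Table 2 evaluates the exact formula (7) for two joined stars with identical workers. With 16 workers, the hubs meet about once every $2\cdot10^8$ time units. For scale, the 64-worker ImageNet run of [1] lasts about $1.4\cdot10^4$ gradient steps per worker.

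**Table 2.** Rate of the link between the two hubs.

| Workers | 4 | 8 | 12 | 16 |
|---|---|---|---|---|
| Nominal | 0.50 | 0.25 | 0.17 | 0.125 |
| Plain FIFO | 0.23 | $4.2\cdot10^{-3}$ | $8.7\cdot10^{-6}$ | $4.3\cdot10^{-9}$ |
| $\theta=d$ (lower bound) | 0.098 | 0.041 | 0.026 | 0.018 |

## 5 Conclusion

FIFO pairing gives every link a constant fraction of its nominal rate when workers are identical and the graph is vertex-transitive. It can fail badly when either condition is weakened, and a timeout of order $1/d$ repairs it.

Two points remain open. Our convergence theorem concerns averaging with the windowed momentum (1) and $\theta\ge2$, so it does not cover the unmodified training dynamic of [1]. Also, for $1\le\theta\le d$, we only locate the worst starvation exponent on regular graphs between the orders $\sqrt{d/\theta}$ and $d/\theta$.

## References

[1] A. Nabli, E. Belilovsky, E. Oyallon. A²CiD²: Accelerating asynchronous communication in decentralized deep learning. NeurIPS, 2023.

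[2] S. Boyd, A. Ghosh, B. Prabhakar, D. Shah. Randomized gossip algorithms. IEEE Trans. Inf. Theory, 2006.

[3] M. Even et al. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. arXiv:2106.07644.

[4] A. Nabli, E. Oyallon. DADAO: Decoupled accelerated decentralized asynchronous optimization. ICML, 2023.

[5] X. Lian, W. Zhang, C. Zhang, J. Liu. Asynchronous decentralized parallel stochastic gradient descent. ICML, 2018.

[6] H. Hendrikx, F. Bach, L. Massoulié. Accelerated decentralized optimization with local updates for smooth and strongly convex objectives. AISTATS, 2019.

[7] M. Even, H. Hendrikx, L. Massoulié. Asynchrony and acceleration in gossip algorithms. arXiv:2011.02379.

[8] D. Dvinskikh et al. Accelerated consensus and decentralized optimization over slowly varying networks. arXiv:2609.33824.

[9] I. Adan, G. Weiss. Exact FCFS matching rates for two infinite multitype sequences. Operations Research, 2012.

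[10] P. Moyal, A. Bušić, J. Mairesse. A product form for the general stochastic matching model. arXiv:1711.02620.

[11] S. Berezner, A. Krzesinski. Order independent loss queues. Queueing Systems, 1996.

[12] C. Comte. Stochastic non-bipartite matching models and order-independent loss queues. Stochastic Models, 2022.

[13] M. Manjrekar. On spatial matchings: the first-in-first-match case. arXiv:1812.03275.

[14] P. Moyal, A. Bušić, J. Mairesse. On the sub-additivity of stochastic matching. arXiv:2305.00187.

[15] I. R. Cohen, D. Wajc. Randomized online matching in regular graphs. SODA, 2018.

[16] P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, A. Sidford. Accelerating stochastic gradient descent for least squares regression. COLT, 2018.

[17] R. Bubley, M. Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. FOCS, 1997.

[18] A. Prékopa. On logarithmic concave measures and functions. Acta Sci. Math. (Szeged), 1973.

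[19] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

# Appendix

## A Notations

For a queue $c=(c_1,\dots,c_k)$, listed from oldest to youngest, set $\Gamma_0=0$ and
$$\Gamma_l=\theta l+\sum_{j\in N(\{c_1,\dots,c_l\})}\mu_j,\qquad w(c)=\prod_{l=1}^k\frac{\mu_{c_l}}{\Gamma_l}.$$
We also set
$$V_i(a)=\mu_ia^-+\theta a^+,\qquad\varphi_i=\mu_ie^{-V_i},\qquad\Phi_i(t)=\int_{-\infty}^t\varphi_i,$$
and drop the index when $\mu_i=1$. Note that $\Phi_i(t)=e^{\mu_it}$ for $t\le0$, and that $\varphi(a)\varphi(-a)=e^{-\beta|a|}$.

Finally, $\rho_i$ is the stationary probability that $i$ is queued, and $\|x\|_A^2=x^{\mathsf T}Ax$. Values $x^i$ are taken scalar, since vectors are handled by summing over coordinates.

## B Technical Preliminaries

We use three standard facts.

- **Prékopa's theorem [18].** Marginals of log-concave functions are log-concave.
- **Thomson's principle.** For a Laplacian $\Lambda$ with positive rates $\lambda^e$, we have $\|\sum_ef_eb_e\|^2_{\Lambda^+}\le\sum_ef_e^2/\lambda^e$.
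- **Poisson calculus [19].** Let $\Pi$ be a Poisson process of intensity $m$. Square-integrable functionals satisfy the Poincaré inequality $\operatorname{Var}F(\Pi)\le\int\mathbb E(F(\Pi+\delta_\xi)-F(\Pi))^2\,m(d\xi)$. For $G\ge0$, the Mecke formula reads $\mathbb E\sum_{\xi\in\Pi}G(\xi,\Pi)=\int\mathbb E\,G(\xi,\Pi+\delta_\xi)\,m(d\xi)$, and likewise for pairs of distinct points.

The first lemma is the classical product form [10–13], which we verify for our model.

**Lemma B.1 (Product form).** The stationary law of the queue is proportional to $w$.

*Proof.* Neighbors of queued workers are not queued, so entry $l$ departs at rate $\Gamma_l-\Gamma_{l-1}$. The flow out of $c$ by departures is $w(c)\Gamma_k=w(c_1,\dots,c_{k-1})\mu_{c_k}$. This is the flow into $c$ by an arrival.

Now let $i$ be a worker that can join $c$. Define $\Gamma'_l$ like $\Gamma_l$, but for the $l+1$ workers $c_1,\dots,c_l,i$. Let $Q_p=\prod_{l=p}^k\Gamma_l/\Gamma_l'$, so that $Q_0=0$ and $Q_{k+1}=1$. The state with $i$ inserted after position $p$ sends to $c$ the flow $w(c)\mu_i(Q_{p+1}-Q_p)$. Summing over $0\le p\le k$ gives $w(c)\mu_i$, the flow out of $c$ by the arrival of $i$. ∎

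Writing each $1/\Gamma_l$ as an exponential integral makes this formula local.

**Lemma B.2 (Integral form).** Let $Y\in\mathbb R^n$ have density
$$f(y)\propto\prod_i\varphi_i(y_i)\prod_{(i,j)\in\mathcal E}\mathbf 1\{y_i+y_j\le0\}.$$

1. The indices of the positive coordinates, ordered by decreasing value, form a stationary queue $c$. Given $c$, the gaps $Y_{c_l}-Y_{c_{l+1}}$, with $Y_{c_{k+1}}=0$, are independent exponentials of rates $\Gamma_l$.
2. $\lambda^{ij}=\int f(y)\big|_{y_j=-y_i}\prod_{k\ne j}dy_k$.
3. Given the other coordinates, $Y_i$ has density $\varphi_i/\Phi_i(t)\le1$ on $(-\infty,t]$, where $t=\min_{k\sim i}(-Y_k)$.
4. $\sum_i\mathbb EV_i(Y_i)=n$.

*Proof.* Fix $c$ and its coordinates $a_1>\dots>a_k>a_{k+1}=0$. For $j\notin c$, the only constraint is $y_j\le-A_j$, where $A_j=(\max_{i\sim j}y_i)^+$. Integrating $y_j$ gives $e^{-\mu_jA_j}$. Moreover,
$$\sum_j\mu_jA_j+\theta\sum_la_l=\sum_l\Gamma_l(a_l-a_{l+1}).$$
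So the unnormalized mass of $c$ is $w(c)$, which proves integrability and item 1.

In item 2, consider the part $y_i>0$. The constraints at $j$ force $y_i=A_j$, and the factor $\varphi_j(-y_i)$ equals $\mu_je^{-\mu_jA_j}$. This part is therefore $\mu_j\,\mathbb P(i\text{ is the oldest queued neighbor of }j)$, the rate at which $j$ picks $i$. The part $y_i<0$ is the rate at which $i$ picks $j$.

Item 3 is read off the density, using $\Phi_i(t)=e^{\mu_it}$ for $t\le0$ and $\Phi_i(t)\ge1$ otherwise. For item 4, the support is a cone and $H=\sum_iV_i(y_i)$ is positively homogeneous. Hence $\int e^{-sH}=s^{-n}\int e^{-H}$ over this cone, and we differentiate at $s=1$. ∎

Since $f$ is log-concave, $Y$ has moments of all orders. The last lemma is the usual Nesterov argument under multiplicative noise [3, 16].

**Lemma B.3 (Independent windows).** Let the $L_k$ be i.i.d. Laplacians with mean $\bar L$. Suppose that $\chi_1[\bar L]\le\chi$, $\mathbb EL^2\preceq14\bar L$ and $\mathbb E[L\bar L^+L]\preceq\nu\bar L$. With $\alpha=\frac1{14}$, $\eta=(14\chi\nu)^{-1/2}$ and $\tilde\alpha=\eta\chi$,
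$$\mathbb E\|\pi x_K\|^2\le2(1-\eta)^K\|\pi x_0\|^2.$$

*Proof.* Jensen's inequality gives $\chi\ge\frac1{14}$ and $\nu\ge1$, so $\eta\le1$. Subtract the preserved average and let $\phi_k=\|x_k\|^2+\chi^{-1}\|\tilde x_k\|^2_{\bar L^+}$. Condition on the past and drop the index $k$. Let $y=(1-\eta)\tilde x+\eta z$, so that $\eta y=z-(1-\eta)x$. Then
$$\mathbb E\|x_{k+1}\|^2\le\|z\|^2-\tfrac1{14}\|z\|_{\bar L}^2,$$
$$\chi^{-1}\mathbb E\|\tilde x_{k+1}\|^2_{\bar L^+}\le\chi^{-1}\|y\|^2_{\bar L^+}-2\eta\langle y,z\rangle+\tfrac1{14}\|z\|^2_{\bar L}.$$
By convexity, $\chi^{-1}\|y\|^2_{\bar L^+}\le(1-\eta)\chi^{-1}\|\tilde x\|^2_{\bar L^+}+\eta\|z\|^2$. Adding these bounds,
$$\mathbb E\phi_{k+1}\le(1-\eta)\big(\chi^{-1}\|\tilde x\|^2_{\bar L^+}+2\langle x,z\rangle-\|z\|^2\big)\le(1-\eta)\phi_k.$$
Finally, $\phi_0\le2\|\pi x_0\|^2$. ∎

## C Proofs of the main results

### C.1 Two useful inequalities on a link

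Consider identical workers on a regular graph, and fix a link $(i,j)$. Let
$$u=\min_{k\sim i,\,k\ne j}(-Y_k),\qquad v=\min_{k\sim j,\,k\ne i}(-Y_k).$$

**Lemma C.1.** The quantity $\Delta_{ij}=2-\mathbb EV(Y_i)-\mathbb EV(Y_j)$ satisfies
$$\Delta_{ij}\le\lambda^{ij}-\mathbb E(u+v)^-,\tag{2}$$
$$\Delta_{ij}\le2\lambda^{ij}-\beta(\rho_i^2+\rho_j^2).\tag{3}$$

*Proof.* Condition on all coordinates except $(a,b)=(Y_i,Y_j)$. This pair has density $\varphi(a)\varphi(b)/Z$ on $\{a\le u,\ b\le v,\ a+b\le0\}$. The integrals of this density along the three sides of the domain are
$$p=\frac{\varphi(u)\Phi(\min(v,-u))}Z,\quad q=\frac{\varphi(v)\Phi(\min(u,-v))}Z,\quad \ell=\frac{\mathbf 1\{u+v>0\}}Z\int_{-v}^ue^{-\beta|a|}da.$$
By Lemma B.2(2), $\mathbb E\ell=\lambda^{ij}$.

Let $r$ and $s$ be the conditional probabilities of $a>0$ and $b>0$. We have $\varphi'(a)=(1-\beta\mathbf 1_{a>0})\varphi(a)$ and $a\varphi'(a)=-V(a)\varphi(a)$. Apply the divergence theorem to the density multiplied by the fields $(1,0)$, $(0,1)$ and $(a,b)$. This gives
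$$p+\ell=1-\beta r,\qquad q+\ell=1-\beta s,\qquad up+vq=2-\mathbb E[V(a)+V(b)\mid u,v].\tag{4}$$
In particular, $\beta r\le1$ and $\beta s\le1$. We claim that
$$up+vq\le\min\big(\ell-(u+v)^-,\ 2\ell-\beta(r^2+s^2)\big).\tag{5}$$
By symmetry, assume $u\ge v$.

- **Case $u+v\le0$.** Here $\ell=s=0$, so (4) gives $up+vq=u+v-\beta ur$. Lemma B.2(3) gives $r\le u^+$, hence $ur\ge r^2$. Both bounds follow.
- **Case $u+v>0$ and $v\ge0$.** Here $Zp=e^{-\beta u}$ and $Zq=e^{-\beta v}$, so $up+vq\le\ell$ because $e^{-\beta|a|}$ decreases in $|a|$. Direct integration gives $r+s=\ell$, hence $\beta(r^2+s^2)\le\ell$.
- **Case $u>-v>0$.** Here $s=0$, so $q=p+\beta r$. Also $Zp=e^{-\beta u}$, so $(u+v)p\le\ell$. Thus $up+vq\le\ell-\beta|v|r$. The event $a>|v|$ has probability $\ell$, and $0<a\le|v|$ has probability at most $|v|$. Hence $|v|\ge r-\ell$, and $\beta|v|r\ge\beta r^2-\ell$.

Take expectations in (5), and use $\mathbb Er^2\ge\rho_i^2$ and $\mathbb Es^2\ge\rho_j^2$. ∎

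### C.2 Proof of Proposition 3.4

**Regular graphs.** Rings of $i$ that are not ignored occur at rate $1-\rho_i$. Each ends in one communication or one timeout, and timeouts of $i$ occur at rate $\theta\rho_i$. Hence
$$\operatorname{Tr}\Lambda=n(1-\beta\rho).\tag{6}$$
By regularity and Lemma B.2(4), $\sum_{\mathcal E}\Delta_{ij}=0$. Summing (3) gives $\beta d\sum_i\rho_i^2\le\operatorname{Tr}\Lambda\le n$. Thus $\rho\le1/\sqrt{\beta d}$, and the trace bound follows from (6) since $\operatorname{Tr}\Lambda_0=n$.

**Sharpness.** In $K_{d,d}$, the queues of length $k$ on a given side have total weight
$$w_k=\prod_{l=1}^k\frac{d-l+1}{d+\theta l}\le1.$$
Let $S=\sum_{k\ge1}w_k$ and $T=\sum_kkw_k$. Summing $(d+\theta(k+1))w_{k+1}=(d-k)w_k$ over $k\ge0$ gives $T=d/\beta$. Since $k\ge w_1+\dots+w_k$, we also have $T\ge S^2/2$. For $\beta\le d$,
$$\rho=\frac{T/d}{1+2S}\ge\frac{1/\beta}{1+2\sqrt{2d/\beta}}\ge\frac1{4\sqrt{\beta d}}.$$

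**Vertex-transitive graphs.** Now Lemma B.2(4) gives $\mathbb EV(Y_i)=1$ at *each* vertex. So (2) yields $\lambda^{ij}\ge\mathbb E(u+v)^-$, while $\lambda^{ij}=\mathbb E\ell$ controls the positive part of $u+v$. It remains to show that $u+v$ is not concentrated near zero.

Set $X=|u+v|$ and $W=\max(u^-,v^-)$. We have
$$3\ell+(u+v)^-\ge e^{-\beta W}\int_0^Xe^{-\beta t}dt.$$
This is clear if $u+v\le0$. Otherwise it follows from the formula for $\ell$, because $Z\le\iint_{a+b\le0}\varphi(a)\varphi(b)=1+2/\beta\le3$.

*Study of $X$.* Fix $k\sim i$ with $k\ne j$, and condition on all coordinates but $Y_k$. Since $v$ is nonincreasing in $Y_k$, the condition $|v-Y_k|\le t$ confines $Y_k$ to an interval of length at most $2t$. Now $u=-Y_k$ for one of the $d-1$ choices of $k$. By Lemma B.2(3) and a union bound,
$$\mathbb P(X\le t)\le2(d-1)t.$$

*Study of $W$.* Let $\tau=\min_{k\sim i}(-Y_k)$ and $A_i=\tau^-$. Given the other coordinates, integration by parts gives
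$$1-\mathbb E[V(Y_i)\mid\tau]=\tau\varphi(\tau)/\Phi(\tau).$$
The right side equals $-A_i$ if $\tau\le0$, and is at most $\mathbb P(Y_i>0\mid\tau)$ otherwise. The left side has mean zero, so $\mathbb EA_i\le\rho$.

Each worker initiates pairings at rate $\mathbb P(A_i>0)$, which equals $(1-\beta\rho)/2$ by (6) and transitivity. Therefore
$$\mathbb E[1-e^{-\beta A_i}]\le\min\Big(\beta\rho,\frac{1-\beta\rho}2\Big)\le\frac13.$$
Since $W\le\max(A_i,A_j)$, we get $\mathbb Ee^{-\beta W}\ge\frac13$.

*Combining the bounds.* Using $e^{-\beta t}\ge1-\beta t$ in the last inequality,
$$\begin{aligned}4\lambda^{ij}&\ge\int_0^\infty e^{-\beta t}\,\mathbb E\big[e^{-\beta W}\mathbf 1_{X>t}\big]dt\ge\int_0^\infty e^{-\beta t}\Big(\frac13-2(d-1)t\Big)^+dt\\&\ge\int_0^\infty\Big(\frac13-2(d+\theta)t\Big)^+dt=\frac1{36(d+\theta)}.\end{aligned}$$
Thus $\Lambda_0\preceq144(1+\theta/d)\Lambda$, and inverting on $\mathbf 1^\perp$ bounds $\chi_1$ and $\chi_2$. ∎

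### C.3 Proof of Proposition 3.5

**A bound on bridges.** Take unit speeds, and join the roots of two copies of a rooted graph. Let $h(t)$ be the unnormalized mass of one copy without its root, restricted to configurations where all neighbors of the root are at most $t$. By Lemma B.2(2), the bridge has rate
$$\lambda=\frac{\int_{\mathbb R}e^{-\beta|a|}h(a)h(-a)\,da}{\iint_{a+b\le0}\varphi(a)h(-a)\,\varphi(b)h(-b)\,da\,db}.\tag{7}$$
By Prékopa's theorem $h$ is log-concave, so $h(a)h(-a)\le h(0)^2$. Restricting the denominator to $a,b\le0$ gives
$$\lambda\le\frac2\beta\left(\frac{h(0)}{\int_0^\infty e^{-t}h(t)\,dt}\right)^2.\tag{8}$$

**Two stars.** Here $h=\Phi^{d-1}$ and $h(0)=1$. For $t\ge1$ we have $\Phi(t)\ge1+\int_0^1e^{-\theta a}da\ge1+1/\beta$. So the integral in (8) is at least $e^{-1}(1+1/\beta)^{d-1}$, and $2e^2<15$. If $\theta=0$, then $\Phi(t)=1+t$ for $t\ge0$, and the integral is at least $(d-1)!$.

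**Regular graphs.** Write $d=2m+1$, and let $H$ be $K_{d,d}$ with one link $(o,o')$ removed. Attach a root to $o$ and $o'$ in each of $m$ copies of $H$. Joining two such roots gives a $d$-regular graph on $2+2d(d-1)$ vertices.

Give the $m$ copies independent vectors with the law of Lemma B.2 for $H$. Let $R$ be the positive part of the largest of the $2m$ attachment coordinates. After normalization, which does not affect (8), $h(t)=\mathbb P(R\le t)$ for $t\ge0$. The integral in (8) is then $\mathbb Ee^{-R}$.

A queue of $H$ has at most $d$ entries, and each $\Gamma_l\ge d-1=2m$. Lemma B.2(1) gives $\mathbb Ee^{mR}\le m2^d\le8^m$. By Jensen's inequality, $\mathbb Ee^{-R}\ge1/8$.

Queues avoiding $o$ and $o'$ have the same weights in $H$ as in $K_{d,d}$. The other queues can only gain weight, and two new ones appear. In $K_{d,d}$ the workers $o,o'$ are never queued together. By Proposition 3.4, one of them is therefore queued in $H$ with probability at least $1/(2\sqrt{\beta d})$. Hence
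$$h(0)^2\le\exp\Big(-\frac{d-1}{2\sqrt{\beta d}}\Big)\le\exp\Big(-\frac13\sqrt{d/\beta}\Big),$$
and (8) gives the claim.

**Stragglers.** Let $k=\lceil1/\varepsilon\rceil$ and $\sigma=(1-\varepsilon)(k+1)/k\in(0,1)$. Place $4k+2$ groups of $m$ workers on a cycle, and link each worker to all workers of the two adjacent groups. This graph is vertex-transitive. Split the cycle into two arcs of $2k+1$ groups. Along each arc, alternate slow groups (speed $1-\varepsilon$) and fast groups (speed $1$), with slow groups at both ends.

A communication between the arcs requires a queued slow worker. So the bottleneck is at most $nP$, where $P$ is the probability that some slow worker is queued.

Let $t_g$ be the maximum of $Y$ over group $g$. These maxima have density proportional to $\prod_g\Phi_g(t_g)^{m-1}\varphi_g(t_g)$ on the cone $\{t_g+t_{g+1}\le0\text{ for all }g\}$.

The derivative of $\log\Phi$ equals $1$ on $(-\infty,0]$, and then decreases strictly to $0$. It takes the value $\sigma$ at a unique $a_*>0$. The function
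$$D(t)=\log\Phi(a_*)+\sigma(t-a_*)-\log\Phi(t)$$
is convex, vanishes only at $a_*$, and grows linearly in both directions. For slow groups, $\log\Phi_g(t)\le(1-\varepsilon)t$, with equality when $t\le0$.

Let $t^*$ equal $a_*$ on fast groups and $-a_*$ on slow groups, and set $\Psi(t)=\sum_g\log\big(\Phi_g(t_g^*)/\Phi_g(t_g)\big)$. On each arc, for $1\le r\le k$, give the pairs of groups $(2r-1,2r)$ and $(2r,2r+1)$ the weights $(1-\varepsilon)\frac{k+1-r}k$ and $(1-\varepsilon)\frac rk$. These weights add up to $\sigma$ at each fast group and to $1-\varepsilon$ at each slow group. Hence, on the cone,
$$\Psi(t)\ge\sum_{g\text{ fast}}D(t_g)+\frac{1-\varepsilon}k\sum_{(g,g+1)\text{ in an arc}}|t_g+t_{g+1}|.$$

So $e^{-\Psi}$ is integrable on the cone. If a slow worker is queued, an adjacent fast group has $t_g<0$, and thus $\Psi\ge D(0)>0$. On the other hand, $\{\Psi\le D(0)/2\}$ has positive volume in the cone, because $\Psi$ is continuous and $\Psi(t^*)=0$.

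The density of the maxima is proportional to $e^{-m\Psi}J$, where $J=\prod_g\varphi_g/\Phi_g\in(0,1]$ does not depend on $m$. Therefore
$$P\le\frac{e^{-(m-1)D(0)}\int e^{-\Psi}}{e^{-mD(0)/2}\int_{\Psi\le D(0)/2}J}=C'e^{-mD(0)/2}.$$
Since $n=(4k+2)m$, the claim follows. ∎

### C.4 Proof of Proposition 3.6

By Lemma B.2(3), given all other coordinates, $Y_k>0$ has probability at most $\mu_k/(\mu_k+\theta)$. Hence $\lambda^{ij}\le\mu_j\rho_i+\mu_i\rho_j\le2\mu_i\mu_j/\theta$.

The set $U=N(\{i,j\})$ contains $i,j$ and has at most $2d$ elements. By successive conditioning, no worker of $U$ is queued with probability at least $(1+1/\theta)^{-2d}$. From such a state, $i$ joins the queue at rate $\mu_i$ and becomes the oldest queued neighbor of $j$. With probability at least $\mu_j/(d+\theta)$, worker $j$ then rings before $i$ times out and before any other neighbor of $i$ rings. In that case $j$ picks $i$. Adding the symmetric contribution proves the lower bound. ∎

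### C.5 Proof of Proposition 3.7

**Moments of one window.** Fix any law for the queue at the start of the window. Let $M_e$ count the pairings on link $e$, and set $\bar\lambda^e=\mathbb EM_e$ and $\bar L=\mathbb EL$.

For a pairing $\mathfrak p$ involving $i$, let $n_{\mathfrak p}$ be the number of later pairings of $i$ in the window. Each of them uses a distinct later ring of $i$. Given the history up to $\mathfrak p$, the number $n_{\mathfrak p}$ is thus dominated by a Poisson variable $P$ of mean one.

Let $g_{\mathfrak p}$ be the difference of the two values of $z$ exchanged at $\mathfrak p$. For fixed $i$, the $n_{\mathfrak p}$ are distinct, and $\sum_{l\ge0}\frac1{(l+1)(l+2)}=1$. By Cauchy–Schwarz,
$$(Lz)_i^2\le\sum_{\mathfrak p\ni i}(n_{\mathfrak p}+1)(n_{\mathfrak p}+2)\,g_{\mathfrak p}^2.$$
Since $\mathbb E(P+1)(P+2)=7$ and each pairing has two ends, $\mathbb EL^2\preceq14\bar L$.

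Similarly, $M_e^2\le\sum_{\mathfrak p\text{ on }e}(1+2n_{\mathfrak p})$, so $\mathbb EM_e^2\le3\bar\lambda^e$. Thomson's principle then gives $\mathbb E\|Lz\|_{\bar L^+}^2\le3\sum_e(b_e^{\mathsf T}z)^2$. Together, these bounds yield
$$\mathbb E[L\bar L^+L]\preceq\min\Big(14\chi_1[\bar L],\frac3{\min_e\bar\lambda^e}\Big)\bar L.\tag{9}$$

**Case $\theta\ge2$.** Let $\operatorname{dist}(c,c')\le2n$ be the least number of single insertions and deletions leading from $c$ to $c'$ through valid queues. Run all queues with the same rings and the same timeout clocks. Suppose that $c$ is $c'$ with one extra worker $i$.

- A timeout of $i$ makes the distance $0$, and other timeouts leave it at $1$.
- A ring of $i$ makes it at most $2$.
- If another worker rings and picks $i$ in $c$, then $c$ becomes $c'$, while $c'$ undergoes one insertion or deletion. The distance remains $1$.
- Every other ring has the same effect on both queues.

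The drift of the distance is therefore at most $\mu_i-\theta\le-1$. Summing along a shortest path, the drift for any pair of queues is at most minus their distance. After time $t$, the queue is thus within $2ne^{-t}$ of stationarity in total variation.

With the stated pauses, the joint law of the $K$ windows is within $\delta/2$ of that of independent stationary windows, for which $\bar L=\Lambda$. For these, Lemma B.3 applies by (9), with $\chi=\chi_1$. Markov's inequality bounds the failure probability by $2e^{-\eta K}/\delta\le\delta/2$. This proves the first statement.

**Case $\theta=12d$.** Emptying the queue makes the windows i.i.d. Attach to each ring at time $t\in[0,1]$ an independent exponential patience $\omega$ of rate $\theta$, which is used if the worker joins the queue. The marked rings form a Poisson process. Call two rings *linked* if their workers are equal or adjacent and their intervals $[t,t+\omega]$ meet. Each pairing consists of two linked rings, and the pairings in a connected component depend only on that component.

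*The mean.* Suppose that $i$ rings at time $t$ with patience greater than $r$, and that $j$ rings at $t+r$. They are paired if no other ring of $U=N(\{i,j\})$ has an interval meeting $[t,t+r]$. This has probability at least $e^{-2d(1/\theta+r)}$. By the Mecke formula,
$$\bar\lambda^{ij}\ge2\mu_i\mu_j\,e^{-1/6}\int_0^1(1-r)e^{-14dr}dr\ge2\mu_i\mu_j\,e^{-1/6}\,\frac{13}{196\,d}\ge\frac{\mu_i\mu_j}{9d}.\tag{10}$$
Thus $\chi_k[\bar L]\le9\chi_k^0$ for $k=1,2$.

*The variance.* Let $F=\sum_eg_eM_e$ for real coefficients $g_e$. Adding a ring changes pairings only inside its new component $\mathcal C$, and at most $|\mathcal C|$ pairings appear or disappear. By Cauchy–Schwarz, the squared change in $F$ is at most $|\mathcal C|$ times the sum of $g_e^2$ over the linked pairs of $\mathcal C$ at adjacent workers. The Poincaré inequality and the Mecke formula give
$$\operatorname{Var}F\le\sum_eg_e^2\ \mathbb E\sum_{\text{linked pairs on }e}|\mathcal C(\text{pair})|^2.\tag{11}$$

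Apply the Mecke formula to the pair on $e=(i,j)$. After integrating its two times, its intensity is at most
$$\mu_i\mu_j(\omega+\omega')\,\theta^2e^{-\theta(\omega+\omega')}d\omega\,d\omega'.$$
This measure has mass $2\mu_i\mu_j/\theta$. Once normalized, it is stochastically dominated by two independent copies of $\gamma/\theta$, where $\gamma$ has the Gamma$(2,1)$ law.

Now explore the component from this pair. The undiscovered rings linked to a ring of patience $\omega$ are dominated by a Poisson process of intensity $(d+1)(\omega+\omega')\theta e^{-\theta\omega'}d\omega'$. Its mass is $(d+1)(\omega+1/\theta)$, and its patiences are again dominated by $\gamma/\theta$.

Since $(d+1)/\theta\le1/8$, the component is dominated by two Galton–Watson trees whose offspring is Poisson with random mean $(1+\gamma)/8$. This offspring law has mean $3/8$ and finite variance, so the second moment of the total size is a finite universal constant. By (10) and (11), there is a universal $C$ such that
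$$\operatorname{Var}\Big(\sum_eg_eM_e\Big)\le C\sum_e\bar\lambda^eg_e^2.$$

Apply this to each coordinate of the vectors $g_e=(b_e^{\mathsf T}z)(\bar L^+)^{1/2}b_e$. We obtain
$$\mathbb E\|Lz\|^2_{\bar L^+}\le\big(1+2C\chi_2[\bar L]\big)\|z\|_{\bar L}^2.$$
Since $\|\Lambda_0\|\le2$, we have $\chi_2^0\ge1/2$. Lemma B.3 therefore applies with $\chi=9\chi_1^0$ and $\nu=(2+18C)\chi_2^0$, which proves the second statement. ∎
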